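# Sequential Estimation of a Probability with the Exact Mean Absolute Error of a Fixed-Size Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under inverse binomial sampling, the unbiased estimator of a probability $p$ has exactly the mean absolute error of a fixed-size sample whose size depends on $p$. This letter determines which choices of size can be reproduced in this way, without knowing $p$, and by which stopping rules. A choice can be reproduced if and only if the resulting error is continuous in $p$. The rule is then described by a unique staircase region. It is the fastest non-randomized procedure with that error among those whose sample size has exponential tails. Closed-form errors follow for truncated, curtailed and cost-limited sampling. For every attainable tolerance, one staircase rule meets it and never stops later than any other that does. Sharp bounds on the average sample size are also given.

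## 1 Introduction

This letter deals with the mean absolute error (MAE) of unbiased estimators of the success probability $p\in(0,1)$ of independent Bernoulli trials, when the number of trials is decided by a stopping rule. Random variables are set in bold, and $q=1-p$.

For a fixed number $m$ of trials, with $\boldsymbol s_m$ successes, de Moivre's formula [1] gives
$$
\Delta_m(p)=\mathrm E\left|\frac{\boldsymbol s_m}{m}-p\right|=2\binom{m-1}{k}p^{k+1}q^{m-k},\qquad k\le mp\le k+1. \tag{1}
$$
Inverse binomial sampling stops at the $N$-th success, $N\ge2$, after $\boldsymbol n$ trials. For Haldane's estimator $\hat{\boldsymbol p}=(N-1)/(\boldsymbol n-1)$ [2], Mendo [3] obtained
$$
\frac{\mathrm E|\hat{\boldsymbol p}-p|}{p}=2\binom{n_0-1}{N-1}p^{N-1}q^{n_0-N+1},\qquad n_0=\left\lfloor\frac{N-1}{p}\right\rfloor+1. \tag{2}
$$
He showed that (2) decreases with $p$ from the limit $\alpha_N=2(N-1)^{N-1}e^{-N+1}/(N-1)!$. He also found it to be slightly larger than the normalized MAE of a fixed sample of size $N/p$.

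If the size $n_0$ is used in this comparison instead, the two errors are identical: (2) is $\Delta_{n_0}(p)/p$. Inverse binomial sampling thus reproduces the error of an oracle that is told $p$ and then takes $n_0$ trials. The question addressed here, which does not seem to have been raised, is which oracles can be reproduced, and by which rules.

Unbiased estimators for general binomial stopping rules are due to Girshick, Mosteller and Savage [4], and their variance was studied by Wolfowitz [5] and DeGroot [6]. The symmetry argument that removes bias by dropping the last observation, used below, appears in Pathak's work on fixed-cost sampling [7]. Work after [3] has treated asymmetric losses under the same rule [8], a randomized estimator whose relative error has a known law [9], and confidence guarantees for truncated and two-stage rules [10], [11]. Closed-form mean deviations of the classical discrete distributions are unified in [12]. None of these works gives the MAE of a rule other than the two above, and the effect of truncation is left open in [3].

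## 2 Result

Pairs $(s,f)$ count successes and failures, and are ordered componentwise. A *staircase* is a set $C$ of pairs of positive integers that is closed downwards and omits at least one such pair. It may be empty or infinite. It defines a stopping rule and an estimator as follows.

- The first trial is always observed. When the counts are $(s,f)$, another trial is observed if and only if $(s+1,f)$ or $(s,f+1)$ belongs to $C$.
- The estimate is the observed proportion of successes. The last trial is left out if the final counts are both positive and lie outside $C$.

The sample size, the estimate and its MAE are denoted as $\boldsymbol n_C$, $\hat{\boldsymbol p}_C$ and $M_C(p)$. Some examples are the following.

| Sampling scheme | Staircase |
|---|---|
| Fixed size $n$ | $s+f\le n$ |
| Inverse binomial | $s\le N-1$ |
| Inverse binomial, truncated at $n$ trials | $s\le N-1$ and $s+f\le n$ |
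| Curtailed | $s\le K$ and $f\le L$ |
| Cost-limited | $c_1s+c_0f\le c$ |
| Until each outcome is seen $N$ times | $\min(s,f)\le N-1$ |

More generally, consider any rule whose continuation region $D$ is closed downwards. The estimator of [4], which is the conditional mean of the first trial given the final counts, is then $\hat{\boldsymbol p}_C$, where $C$ consists of the pairs with both predecessors in $D$.

Let $u_m(p)$, $m_C(p)$ and $I_{s,f}$ be defined as
$$
u_m(p)=(\lceil mp\rceil,\lceil mq\rceil),\qquad m_C(p)=\min\{m\ge1:u_m(p)\notin C\},
$$
$$
I_{s,f}=\left(\frac{s-1}{s+f-1},\frac{s}{s+f-1}\right).
$$
For inverse binomial sampling, $m_C(p)=n_0$.

A *regular procedure* is a non-randomized stopping rule together with a non-randomized unbiased estimator of $p$ taking values in $[0,1]$, such that for each $p$ the sample size satisfies $\mathrm E_p[\lambda^{\boldsymbol n}]<\infty$ for some $\lambda>1$. Both the rule and the estimator may depend on the order of the outcomes. The following statements hold.

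**(A) Exact error.** Every staircase defines a regular procedure. For all $p,a\in(0,1)$,
$$
\mathrm E_p|\hat{\boldsymbol p}_C-a|=\mathrm E_p\left|\frac{\boldsymbol s_m}{m}-a\right|,\qquad m=m_C(a). \tag{3}
$$
In particular, if $(s,f)$ is the first of $u_1(p),u_2(p),\dots$ that lies outside $C$, then
$$
M_C(p)=\Delta_{m_C(p)}(p)=2\binom{s+f-2}{s-1}p^sq^f. \tag{4}
$$

**(B) Characterization.** Let $m(\cdot)$ be any function from $(0,1)$ to the positive integers, and let $g(p)=\Delta_{m(p)}(p)$. A regular procedure with MAE $g$ exists if and only if $g$ is continuous. In that case exactly one staircase $C$ has $M_C=g$. Furthermore, for every regular procedure with MAE $g$ and every $p$, the estimate has the same distribution as $\hat{\boldsymbol p}_C$, and the sample size is stochastically at least $\boldsymbol n_C$.

**(C) Comparison and design.** For staircases $C$ and $C'$, the following are equivalent:

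1. $C\subseteq C'$.
2. $M_{C'}(p)\le M_C(p)$ for all $p$.
3. $\mathrm E_p\varphi(\hat{\boldsymbol p}_{C'})\le \mathrm E_p\varphi(\hat{\boldsymbol p}_C)$ for all $p$ and all continuous convex $\varphi$.

Given any positive function $\epsilon$, a staircase with $M_C\le\epsilon$ on $(0,1)$ exists if and only if $\inf_p\epsilon(p)/(pq)>0$. One such staircase then stops no later than any other, for every sequence of outcomes. It is the downward closure $C_\epsilon$ of the set of pairs $(s,f)$ for which
$$
2\binom{s+f-2}{s-1}p^sq^f>\epsilon(p)\quad\text{for some }p\in I_{s,f}. \tag{5}
$$

**(D) Average sample size.** With $m=m_C(p)$ and $\rho=M_C(p)/(2pq)$,
$$
m(1-\rho)-1\le \mathrm E_p[\boldsymbol n_C]\le m(1+\rho)+\frac1{\min(p,q)}. \tag{6}
$$
For fixed rational $p$, each bound is attained to within $O(1)$ by staircases with $m\to\infty$, for which $m\rho\sim\sqrt{m/(2\pi pq)}$.

*Proof.* The following known property of (1) will be used [1]:
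$$
\Delta_{m+1}(p)\le\Delta_m(p),\quad\text{with equality if and only if } mp \text{ is an integer}. \tag{7}
$$
Indeed, with $k=\lfloor mp\rfloor$, the ratio $\Delta_{m+1}/\Delta_m$ is $mq/(m-k)$ if $(m+1)p\le k+1$, and $mp/(k+1)$ otherwise.

*Part (A).* Let $\boldsymbol x_1,\boldsymbol x_2,\dots$ be the unstopped sequence of trials, with counts $(\boldsymbol s_n,\boldsymbol f_n)$. Let $\bar C$ be the union of $C$ and the two coordinate axes, which is closed downwards. Let $\boldsymbol r\ge1$ be the last time at which the counts lie in $\bar C$. This time is almost surely finite, and
$$
\hat{\boldsymbol p}_C=\boldsymbol s_{\boldsymbol r}/\boldsymbol r .
$$
To see this, note that $\boldsymbol r=\boldsymbol n_C$ if the rule stops in $C$, and $\boldsymbol r=\boldsymbol n_C-1$ if it stops outside $\bar C$. If it stops on an axis, every later visit to $\bar C$ is on that axis and gives the same proportion.

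Fix $a$, and let $m=m_C(a)$. Then $u_m(a)\notin\bar C$, whereas $v=(v_1,v_2)=u_{m-1}(a)$ belongs to $\bar C$. These two pairs would coincide if $ma$ were an integer. Therefore, for some integers $k,l\ge 0$,
$$
u_m(a)=(k+1,l+1),\qquad k<ma<k+1,\qquad k+l+1=m,\qquad v\ge(k,l). \tag{8}
$$
Define the event $A=\{\boldsymbol s_m\ge k+1\}=\{\boldsymbol f_m\le l\}$. Suppose that $A$ occurs and $\boldsymbol r=n$.

- If $n\ge m$, then $\boldsymbol s_n\ge k+1$. Since $(k+1,l+1)\notin\bar C$, this forces $\boldsymbol f_n\le l$. Thus $\boldsymbol s_n/n\ge(k+1)/m>a$.
- If $n<m$, then $\boldsymbol f_{n+1}\le l\le v_2$. The counts at time $n+1$ lie outside $\bar C$, so $\boldsymbol s_{n+1}>v_1$. Thus $\boldsymbol s_n\ge v_1\ge(m-1)a\ge na$.

Hence $\hat{\boldsymbol p}_C\ge a$ on $A$. Exchanging successes and failures shows that $\hat{\boldsymbol p}_C\le a$ on $A^c$.

The event $\{\boldsymbol r=n\}$ depends only on $\boldsymbol s_n$ and $\boldsymbol s_{n+1}$, so it is invariant under permutations of the first $n$ trials. The same is true of $A\cap\{\boldsymbol r=n\}$. For $n\le m$ this is clear. For $n>m$ this event equals $\{\boldsymbol r=n,\ \boldsymbol s_n\ge k+1\}$, because $\boldsymbol r=n$ and $\boldsymbol s_n\ge k+1$ imply $\boldsymbol f_m\le\boldsymbol f_n\le l$. Consequently
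$$
\mathrm E_p[\boldsymbol s_n/n;\ A,\ \boldsymbol r=n]=\mathrm E_p[\boldsymbol x_1;\ A,\ \boldsymbol r=n].
$$
Summing over $n$, and using the symmetry of $A$ in the first $m$ trials, gives
$$
\mathrm E_p[\hat{\boldsymbol p}_C;A]=\mathrm E_p[\boldsymbol x_1;A]=\mathrm E_p[\boldsymbol s_m/m;A].
$$
The same holds for $A^c$, so the estimator is unbiased. Both $\hat{\boldsymbol p}_C-a$ and $\boldsymbol s_m/m-a$ are nonnegative on $A$ and nonpositive on $A^c$, which establishes (3). Taking $a=p$ and using (1) and (8) gives (4).

Finally, the rule has stopped by the time $k+1$ successes and $l+1$ failures have both been seen. This time has exponential tails, so the procedure is regular.

*Part (B).* It is first shown that the MAE of a regular procedure reveals the values of its estimator. Let $w$ range over the finite sequences at which the procedure stops, with counts $s(w)$, $f(w)$ and probability $P_p(w)=p^{s(w)}(1-p)^{f(w)}$. Fix $a\in(0,1)$, and take $\lambda>1$ with $\mathrm E_a[\lambda^{\boldsymbol n}]<\infty$. For complex $z$ with $|z-a|\le(\lambda-1)\min(a,1-a)$,
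$$
|P_z(w)|\le\lambda^{s(w)+f(w)}P_a(w),
$$
and the right-hand side is summable over $w$. The expectation of any bounded statistic is therefore analytic in $p$; this argument is used in [13].

By Cauchy's estimates, the derivatives $P_a'(w)$ with respect to the parameter are absolutely summable, and
$$
\sum_w|P_p(w)-P_a(w)-(p-a)P_a'(w)|=O((p-a)^2).
$$
It follows that, for a constant $c$ depending on $a$,
$$
\mathrm E_p|\hat{\boldsymbol p}-p|=\mathrm E_a|\hat{\boldsymbol p}-p|+c\,(p-a)+O((p-a)^2). \tag{9}
$$
Thus the MAE is continuous, which proves necessity. Moreover, its right derivative at $a$ exceeds its left derivative by $2\Pr_a[\hat{\boldsymbol p}=a]$. Every $w$ has positive probability, so the values of the estimator in $(0,1)$ are exactly the points at which the MAE is not differentiable.

Assume now that $g$ is continuous. Given a pair $(s,f)$ of positive integers, let $j=s+f-1$. By (7), $\Delta_{j+1}<\Delta_j$ on $I_{s,f}$, and $g$ never lies strictly between these two functions. By connectedness, either $g\le\Delta_{j+1}$ throughout $I_{s,f}$, or $g\ge\Delta_j$ throughout $I_{s,f}$. Let $C$ be the set of pairs for which the first alternative holds.

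Suppose that $(s,f)\in C$ and $s\ge2$. Points slightly to the right of $(s-1)/j$ lie in both $I_{s,f}$ and $I_{s-1,f}$. At such points $g\le\Delta_{j+1}<\Delta_{j-1}$, which excludes the second alternative for $(s-1,f)$. Hence $(s-1,f)\in C$. By symmetry, $(s,f-1)\in C$ if $f\ge2$, so $C$ is closed downwards.

For irrational $p$, the pair $u_j(p)$ is the one with $s+f-1=j$ and $p\in I_{s,f}$. By (7), it belongs to $C$ if and only if $j<m(p)$. Thus $C$ is a staircase, and $m_C(p)=m(p)$. By (4), $M_C=g$ at irrational points, and by continuity everywhere.

For any staircase $C$ and any irrational $p\in I_{s,f}$, (4) and (7) give
$$
(s,f)\in C\iff M_C(p)<\Delta_{s+f-1}(p). \tag{10}
$$
Therefore $M_C$ determines $C$.

Let $\hat{\boldsymbol p}$ be the estimator of any regular procedure with MAE $g=M_C$. By (9), it has the same set $V$ of values in $(0,1)$ as $\hat{\boldsymbol p}_C$. Each element of $V$ is the proportion $s/(s+f)$ of a pair in $C$, and $\min(s,f)$ is bounded on $C$. Hence $V$ has no accumulation point in $(0,1)$.

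Let $J$ be a connected component of $(0,1)\setminus V$, and let $a\in J$. The function
$$
H_J(p)=\mathrm E_p[\hat{\boldsymbol p}-p;\ \hat{\boldsymbol p}>a]
$$
is analytic on $(0,1)$. By unbiasedness, it equals $g/2$ on $J$. The same is true with $\hat{\boldsymbol p}_C$ in place of $\hat{\boldsymbol p}$, so the two versions of $H_J$ agree on all of $(0,1)$. If $J$ and $J'$ are the components to the left and right of $b\in V$, then
$$
H_J(p)-H_{J'}(p)=(b-p)\Pr\nolimits_p[\hat{\boldsymbol p}=b].
$$
Both estimators thus assign the same probability to each $b\in V$. The probabilities of $0$ and $1$ are then fixed by the total mass and the mean, so the two distributions coincide.

It remains to compare the sample sizes. Each value $b$ of $\hat{\boldsymbol p}_C$ arises from a single pair of final counts:

- The value $0$ or $1$ can only arise from one sequence of identical outcomes.
- A value $b\in V$ is the proportion of a pair $z\in C$ that has a successor outside $C$. No larger pair of $C$ has the same proportion, because it would be at least $z+(1,1)$, and both successors of $z$ would then lie in $C$. Thus $b$ determines $z$. The rule stops at $z$ if both successors lie outside $C$, and otherwise at the one that does.

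Denoting these final counts as $(s,f)$, the probability of $b$ is a constant multiple of $p^sq^f$. If the other procedure returns $b$ on a sequence $w$, then $P_p(w)$ is at most this probability for all $p$. Letting $p\to0$ and $p\to1$ gives $s(w)\ge s$ and $f(w)\ge f$. That procedure therefore needs at least as many trials as the staircase rule to return each value. Since the values have the same distribution, its sample size is stochastically at least $\boldsymbol n_C$.

*Part (C).* If $C\subseteq C'$, then $m_C\le m_{C'}$. The right-hand side of (3) is nonincreasing in $m$ by Jensen's inequality, because $\mathrm E_p[\boldsymbol s_m/m\mid\boldsymbol s_{m+1}]=\boldsymbol s_{m+1}/(m+1)$. Hence $\mathrm E_p|\hat{\boldsymbol p}_{C'}-a|\le\mathrm E_p|\hat{\boldsymbol p}_C-a|$ for all $a$. For variables with equal means, this is equivalent to the inequality for all convex functions [14, Sec. 3.A]. Thus statement 1 implies statement 3. Statement 3 contains statement 2, which implies statement 1 by (10).

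By (4) and (7), $M_C(p)\le\epsilon(p)$ holds if and only if $u_m(p)\in C$ for every $m$ with $\Delta_m(p)>\epsilon(p)$. Values of $m$ for which $mp$ is an integer are redundant, since then $u_m(p)=u_{m-1}(p)$. For the remaining values, the condition $\Delta_m(p)>\epsilon(p)$ is the inequality in (5). Therefore $M_C\le\epsilon$ on $(0,1)$ if and only if $C\supseteq C_\epsilon$. By the definition of the rule, a smaller staircase never stops later.

Every staircase is contained in one of the form $\{\min(s,f)\le N-1\}$ with $N\ge2$. The MAE of the latter is symmetric about $p=1/2$, and for $p\le1/2$ it equals $p$ times (2). Its ratio to $pq$ is thus bounded away from $0$ and is at most $2\alpha_N$. Since $\alpha_N\to0$, the existence criterion follows.

*Part (D).* Consider (8) with $a=p$. Let $\boldsymbol t$ and $\boldsymbol t'$ be the times of the $(k+1)$-th success and of the $(l+1)$-th failure. Exactly one of them is at most $m$. Denoting the smaller as $\boldsymbol t_-$ and the larger as $\boldsymbol t_+$,
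$$
\boldsymbol t_--1\le\boldsymbol n_C\le\boldsymbol t_+. \tag{11}
$$
The upper bound was noted in part (A). The lower bound is trivial for $m=1$. For $m\ge2$, $v\in C$, so the rule continues at every pair below $v$ other than $v$ itself. Up to time $\boldsymbol t_--2$, the counts are at most $(k,l)\le v$ and add up to less than $k+l$, which proves the bound.

Let $\boldsymbol b$ be binomial with parameters $m+1$ and $p$. The identity $n\binom{n-1}{k}=(k+1)\binom{n}{k+1}$ gives $\mathrm E[\boldsymbol t;\boldsymbol t\le m]=\Pr[\boldsymbol b\ge k+2]\,(k+1)/p$, and similarly for $\boldsymbol t'$. Hence, as in Banach's matchbox problem,
$$
\begin{aligned}
\mathrm E[\boldsymbol t_-]&=\frac{k+1}{p}\Pr[\boldsymbol b\ge k+2]+\frac{l+1}{q}\Pr[\boldsymbol b\le k],\\
\mathrm E[\boldsymbol t_+]&=\frac{k+1}{p}\Pr[\boldsymbol b\le k+1]+\frac{l+1}{q}\Pr[\boldsymbol b\ge k+1].
\end{aligned} \tag{12}
$$
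Write $k+1=mp+\theta$ and $l+1=mq+1-\theta$, with $0<\theta<1$, and let $\beta=\Pr[\boldsymbol b=k+1]$. From (12),
$$
\mathrm E[\boldsymbol t_-]\ge m(1-\beta),\qquad \mathrm E[\boldsymbol t_+]\le m(1+\beta)+\frac\theta p+\frac{1-\theta}q .
$$
Since $\rho=\binom{m-1}{k}p^kq^l$ and $\theta q+(1-\theta)p\ge pq$,
$$
\frac\beta\rho=\frac{m(m+1)pq}{(mp+\theta)(mq+1-\theta)}\le1 .
$$
Together with (11), this establishes (6).

For sharpness, let $p=K/(K+L)$ be fixed, with $K,L\to\infty$. The staircases $\{s\le K\text{ and }f\le L\}$ and $\{s\le K\text{ or }f\le L\}$ both have $m=K+L+1$, $k=K$ and $l=L$. The first satisfies $\boldsymbol n_C\le\boldsymbol t_-$, and the second $\boldsymbol n_C=\boldsymbol t_+$. As $\beta/\rho=1-O(1/m)$, (12) gives $\mathrm E[\boldsymbol t_\pm]=m(1\pm\rho)+O(1)$. The asymptotic value of $m\rho$ follows from Stirling's formula. ∎

## 3 Discussion

The effect of truncation can be read from (4). Since $m_{C\cap C'}=\min(m_C,m_{C'})$ and $m_{C\cup C'}=\max(m_C,m_{C'})$,
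$$
M_{C\cap C'}=\max(M_C,M_{C'}),\qquad M_{C\cup C'}=\min(M_C,M_{C'}).
$$
Inverse binomial sampling truncated at $n$ trials therefore has normalized MAE exactly (2) for $p\ge(N-1)/n$, and $\Delta_n(p)/p$ for smaller $p$. For example, with $N=65$ the normalized MAE stays below $10\%$ for all $p\ge64/n$. Truncation costs nothing in this range, although at $p=64/n$ it cuts short at least half of the runs.

The qualitative conclusions of [3] extend to all staircases. The normalized MAE is continuous, and it consists of finitely many pieces on each compact subinterval of $(0,1)$. Each piece is a multiple of $p^{s-1}q^f$ with $p>(s-1)/(s+f-1)$, so the normalized MAE is decreasing.

To find its supremum, let $N$ be the least $s$ that occurs in a pair outside $C$. If $N\ge2$, then $m_C(p)=n_0$ for small $p$, and the supremum is $\alpha_N$. If $N=1$, it is $2$. Since $\alpha_N$ is strictly decreasing, inverse binomial sampling is the rule $C_\epsilon$ for $\epsilon(p)=\alpha_Np$. In addition, the proof of (B) shows that any regular procedure whose normalized MAE is exactly (2) must observe at least $N$ successes.

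Inverse binomial sampling uses $N/p-n_0$ more trials on average than its oracle, a number between $1/p-1$ and $1/p$. By (D), the difference can also be negative. At $p=1/2$, curtailed sampling with $K=L=50$ has exactly the MAE of $100$ fixed trials, namely $0.0398$, but it uses $93.9$ trials on average. Waiting for $51$ outcomes of each kind takes $110.0$ trials on average and gives the same MAE. No saving of this kind is possible for the mean square error, which is at least $pq/\mathrm E[\boldsymbol n]$ [5]. Nor can the saving occur for all $p$ at once, because $\boldsymbol n_C\ge\min_p m_C(p)$.

These properties are specific to absolute error and its asymmetric versions. Fix $p$, and suppose that the risk $\mathrm E_p\varphi(\hat{\boldsymbol p}_C)$ of a convex loss depends on $C$ only through $m_C(p)$. Add a pair $(s,f)$ to the staircase of fixed size $s+f-1$. On the paths through $(s,f)$, this replaces the two endpoints of $I_{s,f}$ by their conditional mean. If $p\notin I_{s,f}$, then $m_C(p)$ is unchanged, so $\varphi$ must be affine on $I_{s,f}$. These intervals cover $(0,1)\setminus\{p\}$, and hence $\varphi$ is affine on each side of $p$.

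The equivalence in (C) also fails for the mean square error. Starting from fixed size $3$, let $C$ be obtained by adding $(2,2)$, and $C'$ by adding $(1,3)$ and $(3,1)$. The mean square error of $C$ exceeds that of $C'$ by $pq(p-q)^2/12\ge0$, although neither set contains the other.

The scope of the optimality statements should be noted. Part (B) covers all regular procedures, but it concerns exact reproduction of an error curve. Part (C) covers arbitrary tolerances, but it compares staircase rules only. Whether (B) has an analogue for randomized procedures, or for sample sizes with heavier tails, is not settled here.

## 4 Conclusion

The agreement between the MAE of inverse binomial sampling and de Moivre's formula is an instance of a general correspondence. Continuous error curves assembled from fixed-size errors are in one-to-one correspondence with staircase stopping rules, and each rule is the fastest regular procedure with its curve.

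The MAE of truncated, curtailed and cost-limited simulations can thus be computed from a single binomial term. Any attainable tolerance can be converted directly into the earliest staircase rule that meets it.
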